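# A Short Proof of the FairRIC Rates, with a Correction for β < 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—FairRIC (Aslan et al., INFOCOM 2025) assigns base stations to processors online, aiming at long-term α-fairness under budget constraints. Its main theorem gives regret and violation rates in terms of a parameter $\beta\in[0,1)$. We give a self-contained proof based on three telescoping sums and one quadratic inequality. The setting is the original one: bounded, positive, Lipschitz concave utilities, bounded linear constraints, and a benchmark that is feasible in every slot. As in the original, regret is bounded up to a perturbation term and, for nonlinear utilities, a quantization term whose constant we correct. We obtain the stated violation rates for all $\beta$ and the stated regret rates for $\beta\ge1/2$. For $\beta>1/2$ the regret rate improves from $T^{-\beta/2}$ to $T^{-1/2}$. The remaining claim, regret $T^{-1/4}$ for $\beta<1/2$, is false. In that range we prove the rate $T^{-\beta/2}$ and show that its exponent cannot be improved.**

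## I. Introduction

When virtualized base stations (vBSs) share a pool of processing units (PUs), a controller must choose a PU for each vBS before it sees the load. FairRIC [1] does this with exponential weights and two dual vectors. One favors the vBSs that have received little utility, and the other prices the budgets that have been overspent.

The main result of [1] is its Theorem 3, which turns the finite-horizon bounds of its Theorem 2 into rates. The only proof we know is the original one. It imports a Fenchel-conjugate regret decomposition [2], [3], a logarithmic bound for Follow-The-Leader [4], an adaptive bound for entropic regularization [2], the Lazy Lagrangian analysis [5], and a rounding theorem [6].

This paper uses none of these results. The fairness weights, the prices and the allocation are each the gradient of an explicit function of a running sum. We expand these three functions over one slot and add the results. This gives an inequality that contains both the regret and the squared violation, and the rates follow in a few lines.

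One part of the theorem cannot be proved as printed, because it is false. The table lists the rates, omitting the perturbation and quantization terms.

| Range | Violation, in [1] and here | Regret in [1] | Regret here |
|---|---|---|---|
| $1/2<\beta<1$ | $T^{(1+\beta)/2}$ | $T^{-\beta/2}$ | $T^{-1/2}$ |
| $\beta=1/2$ | $T^{3/4}$ | $T^{-1/4}$ | $T^{-1/4}$ |
| $0\le\beta<1/2$ | $T^{3/4}$ | $T^{-1/4}$ (false) | $T^{-\beta/2}$ (best exponent) |

For $\beta<1/2$, the original proof takes the dual regularizer to grow at least like $\sqrt t$ [1, eq. (13)]. The algorithm does not guarantee this. When it does hold, our proof also gives $T^{-1/4}$.

## II. System Model & Problem Statement

**Notation.** We write $a_{1:t}=\sum_{\tau=1}^t a_\tau$ and use $\|\cdot\|$ for the Euclidean norm. Powers and the positive part $[\cdot]_+$ act on each coordinate. Proofs are in the appendix.

**Model.** There are $I$ vBSs and $J$ PUs. The fractional assignments form the set
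$$\mathcal X=\Big\{x\in[0,1]^{IJ}:\ \sum_j x_{ij}=1\ \ \forall i\Big\}.$$
In slot $t$ the controller computes $\hat x_t\in\mathcal X$ and samples one PU per vBS from it. This gives a binary $x_t\in\mathcal X$ with conditional mean $\hat x_t$. It then observes a utility function $u_t$ and a constraint matrix $W_t$.

The sequence $(u_t,W_t)$ is arbitrary and fixed in advance. We assume throughout that:

- $u_t:\mathcal X\to[u_{\min},u_{\max}]^I$ is $L$-Lipschitz, where $u_{\min}>0$. Its components are concave, and the supergradients used have norm at most $L$.
- The columns of $W_t$, and the vectors $W_tx$ for $x\in\mathcal X$, have norm at most $G$.
- The set $\mathcal X_T=\{x\in\mathcal X: W_tx\le0\ \ \forall t\le T\}$ is nonempty.

For $\alpha\ge0$, let $F(v)=\sum_i (v_i^{1-\alpha}-1)/(1-\alpha)$, read as $\sum_i\log v_i$ when $\alpha=1$. The benchmark $x^\star$ maximizes $F(\frac1T\sum_t u_t(x))$ over $\mathcal X_T$. With $z=\frac1T\sum_t u_t(x^\star)$, the regret and violation are
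$$\mathcal R_T=F(z)-F\Big(\frac1T\sum_{t=1}^Tu_t(x_t)\Big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^TW_tx_t\Big]_+\Big\|.$$
Replacing $x_t$ by $\hat x_t$ defines $\hat{\mathcal R}_T$ and $\hat{\mathcal V}_T$.

We next restate [1, Alg. 2]. Its parameters are $\beta\in[0,1)$, $\sigma>0$ and $\eta$. We allow any $\eta\in(0,1/2]$, which includes the value in [1]. Put $v_t=u_t(\hat x_t)$, $\bar v_t=v_{1:t}/t$ and $c_t=W_t\hat x_t$.

*1) Dual Step:* The fairness weights and the prices are
$$w_t=\bar v_{t-1}^{-\alpha}=\nabla F(\bar v_{t-1}),\qquad \lambda_t=\frac{[c_{1:t-1}]_+}{\sigma_{t-1}},\qquad \sigma_t=\sigma\max\Big\{\Big(\sum_{\tau\le t}\|c_\tau\|^2\Big)^{1/2},\,t^\beta\Big\}.\tag{1}$$
Our $w_t$ and $\sigma_t$ are the $-\theta_t$ and $\sigma_{1:t}$ of [1].

*2) Primal Step:* Let $g_t=\sum_i w_{t,i}\nabla u_{t,i}(\hat x_t)$ and $h_t=g_t-W_t^\top\lambda_t$. For each vBS $i$,
$$\hat x_{t+1,ij}\ \propto\ \exp\Big(\frac{h_{1:t,ij}}{\eta A_t}\Big),\qquad A_t=\Big(\sum_{\tau\le t}\|h_\tau\|_\infty^2\Big)^{1/2}.\tag{2}$$
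If $A_t=0$, and in particular for $t=0$, then $\hat x_{t+1}\in\mathcal X$ is arbitrary.

**Conventions.** We initialize with $\sigma_0=\sigma$ and $\bar v_0=v_1$, which is known when $g_1$ is needed. Any other $\bar v_0\in[u_{\min},u_{\max}]^I$ adds $\mathcal O(1/T)$ to the regret bounds. The scale $A_t$ is computed from $h_t$, as in the proof of [1, Lemma 1]. The formula for $\sigma_t$ is printed in [1] with the sampled $x_\tau$, whereas the dual update and bounds there use $\hat x_\tau$. We use $\hat x_\tau$, and we check that Theorem 2 and Proposition 1 hold for both versions.

## III. Fairness Under Long-term Constraints

Following [1], define the primal regret and the perturbation term by
$$P_t=\sum_{\tau\le t}w_\tau^\top\big(u_\tau(x^\star)-v_\tau\big),\qquad \Sigma_T=\frac1T\sum_{t\le T}w_t^\top\big(z-u_t(x^\star)\big).$$
Some restriction on the perturbations is necessary for vanishing fairness regret in general [3]. We also set
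$$K=\frac{\alpha Iu_{\max}^2}{2u_{\min}^{\alpha+1}},\qquad \kappa=\frac{\sqrt2I}{\eta}+\eta I\log J,\qquad B_t=\kappa A_t+\sum_{\tau\le t}\frac{\|c_\tau\|^2}{2\sigma_{\tau-1}}.$$
The first result concerns the fractional assignments.

**Lemma 1.** *For all $1\le t\le T$,*
$$\hat{\mathcal R}_T\le\frac{P_T+K\log T}{T}+\Sigma_T,\qquad P_t+\frac{\hat{\mathcal V}_t^2}{2\sigma_{t-1}}\le B_t.$$

To pass to the sampled assignments, define the quantization term as $q=0$ for linear utilities and $q=\sqrt I\,u_{\min}^{-\alpha}\cdot L\sqrt{IJ}/2$ otherwise.

**Theorem 1.** *Under the assumptions of Sec. II,*
$$\mathbb E[\mathcal R_T]\le\frac{B_T+K(1+\log T)}{T}+\Sigma_T+q,\qquad \mathbb E[\mathcal V_T]\le\sqrt{2\sigma_{T-1}(B_T-P_T)}+G\sqrt T.$$

The bound $B_T$ still depends on the prices. Eliminating them gives the main theorem.

**Theorem 2.** *Under the assumptions of Sec. II, suppose that $\Sigma_T\le\mathcal O(T^{\omega-1})$. For every $\beta\in[0,1)$,*
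$$\mathbb E[\mathcal R_T]\le q+\mathcal O\big(T^{\max\{-\beta/2,\ \omega-1\}}\big),\qquad \mathbb E[\mathcal V_T]=\mathcal O\big(T^{\max\{3/4,\ (1+\beta)/2\}}\big).$$
*The exponent $-\beta/2$ can be replaced by*

*(i) $-1/4$, if $\sigma_t=\Omega(\sqrt t)$;*

*(ii) $-1/2$, if $\beta>1/2$.*

*The same bounds hold for $\hat{\mathcal R}_T$ and $\hat{\mathcal V}_T$, without $q$. The hidden constants depend only on the parameters in Sec. II and the constants in the hypotheses.*

**Discussion.** Theorem 2 contains every claim of [1, Thm. 3] except the unconditional regret rate for $\beta<1/2$. Part (ii) is an addition and is not needed for that purpose.

For linear utilities, the regret bound in Theorem 1 is that of [1, Thm. 2], with the sum of the terms $\|c_t\|^2/\sigma_{t-1}$ halved. In particular, it has the coefficient $\sqrt2I/\eta$ stated there, while the original proof gives $2\sqrt2I/\eta$. Taking $W_t=0$ covers the unconstrained algorithm [1, Alg. 1].

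Theorem 1 has two quantities that are absent from [1]: the term $G\sqrt T$ and the factor $\sqrt I\,u_{\min}^{-\alpha}$ in $q$. Neither changes the rates. The next section shows that neither can be dropped.

## IV. Evaluation of the Bounds

### A. Small values of β

**Proposition 1.** *Let $0\le\beta\le b<1/2$ with $b>0$, and let $\sigma>0$ and $\eta\in(0,1/2]$. There is a fixed infinite sequence satisfying the assumptions of Sec. II, with $I=2$, $J=3$, $\alpha=0$, linear utilities and one constraint, such that $\Sigma_T=0$ for all $T$ and*
$$\mathbb E[\mathcal R_T]=\Omega(T^{-b/2})$$
*along infinitely many horizons $T$.*

Thus the rate $T^{-1/4}$ fails for every $\beta<1/2$. Taking $b=\beta$, or $b$ arbitrarily small when $\beta=0$, shows that the exponent $-\beta/2$ is the best possible in this range.

The construction builds a large price out of many small violations, which barely increase $\sigma_t$. The large price inflates $A_t$. The allocation then reacts too slowly to a later change in the utilities.

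### B. The cost of sampling

Take $I=1$ and $J=2$, and write an assignment as $(p,1-p)$.

First, let $u_t\equiv1$ and $W_t=(G,-G)$, and start from $p=1/2$. Then $\hat x_t$ stays uniform and $c_t=0$, so $\sigma_{T-1}$, $B_T$ and $P_T$ do not depend on $G$. However, $\mathcal V_T$ is $G$ times the positive part of a simple random walk, so $\mathbb E[\mathcal V_T]=\Theta(G\sqrt T)$. For large $G$, the violation bound fails without its last term.

Second, let $\alpha=1$, $W_t=0$ and $u_t=\delta(1+p(1-p))$. Then $\Sigma_T=0$, we may take $L=\delta$, and every binary sequence has regret $\log(5/4)$. For small $\delta$, the quantization term therefore cannot be $L\sqrt{IJ}/2$ alone.

## V. Literature Review

**Long-term fairness.** The algorithm and the form of the bounds are due to Aslan et al. [1], who build on [2] and on Si Salem, Iosifidis and Neglia [3]. Our fairness step adapts the Frank–Wolfe recursion with step $1/t$, which Agrawal and Devanur [7] used for concave functions of average rewards. Abernethy and Wang [8] describe the link between Frank–Wolfe and Follow-The-Leader in the conjugate space.

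**Constrained online learning.** The second inequality of Lemma 1 has the form of the Lazy Lagrangian bound [5]. We derive it by the classical quadratic drift argument [9]. The closest proof strategy is that of Sinha and Vaze [10], who add a drift inequality to an adaptive regret bound and solve for the violation. Their algorithm is different and has better violation rates for additive objectives. Offsetting the price terms with dual regularization, as in Theorem 2(ii), is an idea found in [11], [12]. The case split at $\beta=1/2$ comes from [5, Thm. 2]. The arXiv version of that theorem assumes maximal prediction errors in every slot, and this supplies the $\sqrt t$ growth that is missing in [1].

**Adaptive exponential weights.** The log-sum-exp potential and its monotonicity in the learning rate are standard [13]. Update (2) is an instance of the scale-free method of Orabona and Pál [14], who control each slot by the smaller of a linear and a quadratic bound. We take this minimum before integrating. The result then telescopes directly, and no summation lemma is needed.

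## VI. Conclusion

Three one-slot expansions give the violation rates of FairRIC for all $\beta$ and its stated regret rates for $\beta\ge1/2$. For smaller $\beta$, the worst-case regret exponent is $-\beta/2$, apart from the perturbation and quantization terms. The pair of rates $(T^{-1/4},T^{3/4})$ announced for that range is obtained by choosing $\beta=1/2$.

## Appendix

### A. Proof of Lemma 1

*Fairness.* On the box $[u_{\min},u_{\max}]^I$, the Hessian of $F$ is diagonal with entries in $[-\mu,0]$, where $\mu=\alpha u_{\min}^{-\alpha-1}$. Hence, for $y,y'$ in the box,
$$-\frac\mu2\|y'-y\|^2\le F(y')-F(y)-\nabla F(y)^\top(y'-y)\le0.\tag{3}$$
Apply (3) at $y=\bar v_{t-1}$, first with $y'=\bar v_t=\bar v_{t-1}+(v_t-\bar v_{t-1})/t$ and then with $y'=z$:
$$tF(\bar v_t)\ge tF(\bar v_{t-1})+w_t^\top(v_t-\bar v_{t-1})-K/t,$$
$$F(\bar v_{t-1})\ge F(z)-w_t^\top(z-\bar v_{t-1}).$$
Adding the two gives
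$$tF(\bar v_t)-(t-1)F(\bar v_{t-1})\ge F(z)-w_t^\top(z-v_t)-K/t.$$
The error $K/t$ can be omitted at $t=1$, since $\bar v_0=v_1$. Sum over $t\le T$ and use $\sum_t w_t^\top(z-v_t)=P_T+T\Sigma_T$. This proves the first claim.

*Allocation.* For $\rho>0$, let
$$\Phi(H,\rho)=\rho\sum_i\log\Big(\frac1J\sum_je^{H_{ij}/\rho}\Big).$$
By the power mean inequality, $\Phi$ is nonincreasing in $\rho$. Comparing each inner sum with its largest term gives
$$H^\top x^\star-\rho I\log J\le\Phi(H,\rho)\le I\|H\|_\infty.$$
Put $\Phi_t=\Phi(h_{1:t},\eta A_t)$, with $\Phi_t=0$ if $A_t=0$. We claim that
$$\Phi_t-\Phi_{t-1}\le h_t^\top\hat x_t+\frac{\sqrt2I}{\eta}(A_t-A_{t-1}).\tag{4}$$

Write $a=\|h_t\|_\infty$ and $A=A_{t-1}$. If $A=0$, then $\Phi_t\le Ia\le h_t^\top\hat x_t+2Ia$, and (4) follows from $2\le1/\eta$.

If $A>0$, let $\phi(s)=\Phi(h_{1:t-1}+sh_t,\eta A)$. Then $\phi'(s)$ is a sum over $i$ of the means of $h_{t,ij}$ under exponential weights on $j$. Likewise, $\eta A\,\phi''(s)$ is the sum of the corresponding variances. So $\phi'(0)=h_t^\top\hat x_t$, $|\phi'|\le Ia$ and $\phi''\le Ia^2/(\eta A)$. Using $2\le1/\eta$ again, for $s\in[0,1]$,
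$$\phi'(s)-\phi'(0)\le\frac I\eta\min\Big\{a,\frac{sa^2}{A}\Big\}=\frac I\eta\cdot\frac{sa^2}{\max\{sa,A\}}\le\frac{\sqrt2I}{\eta}\cdot\frac{sa^2}{\sqrt{A^2+s^2a^2}}.$$
The last fraction integrates over $[0,1]$ to $\sqrt{A^2+a^2}-A=A_t-A_{t-1}$. Since $\Phi_t\le\phi(1)$ and $\Phi_{t-1}=\phi(0)$, this proves (4). Summing (4) and using the lower bound on $\Phi$ gives
$$\sum_{\tau\le t}h_\tau^\top(x^\star-\hat x_\tau)\le\kappa A_t.\tag{5}$$

*Budgets.* Let $Q_t=\hat{\mathcal V}_t^2/(2\sigma_t)$, so that $Q_0=0$. In each coordinate, $[c_{1:t}]_+\le\big|[c_{1:t-1}]_++c_t\big|$. Squaring, summing over coordinates and dividing by $2\sigma_{t-1}$ gives
$$Q_t\le\frac{\hat{\mathcal V}_t^2}{2\sigma_{t-1}}\le Q_{t-1}+\lambda_t^\top c_t+\frac{\|c_t\|^2}{2\sigma_{t-1}}.\tag{6}$$
By concavity and $\lambda_t^\top W_tx^\star\le0$,
$$w_t^\top\big(u_t(x^\star)-v_t\big)\le g_t^\top(x^\star-\hat x_t)\le h_t^\top(x^\star-\hat x_t)-\lambda_t^\top c_t.\tag{7}$$
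Add (6) and (7), so that $\lambda_t^\top c_t$ cancels. Sum over the first $t$ slots, keeping the middle expression of (6) in the last slot, and apply (5). This proves the second claim. ∎

### B. Proof of Theorem 1

The vectors $W_t(x_t-\hat x_t)$ are martingale differences with second moments at most $G^2$. Their sum therefore has expected norm at most $G\sqrt T$. Since $\|[\cdot]_+\|$ is 1-Lipschitz, $\mathbb E[\mathcal V_T]\le\hat{\mathcal V}_T+G\sqrt T$.

Let $\tilde v=\frac1T\sum_tu_t(x_t)$. For linear utilities, the same argument shows that $\tilde v-\bar v_T$ has mean zero and second moment at most $Iu_{\max}^2/T$. As $\bar v_T$ is deterministic, (3) gives $\mathbb E[\mathcal R_T]\le\hat{\mathcal R}_T+K/T$.

For general utilities,
$$\mathbb E\|x_t-\hat x_t\|^2=\sum_{i,j}\hat x_{t,ij}(1-\hat x_{t,ij})\le IJ/4,$$
so $\mathbb E\|\tilde v-\bar v_T\|\le L\sqrt{IJ}/2$. Since $F$ is $\sqrt I\,u_{\min}^{-\alpha}$-Lipschitz on the box, $\mathbb E[\mathcal R_T]\le\hat{\mathcal R}_T+q$.

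Both bounds now follow from Lemma 1 at $t=T$. ∎

### C. Proof of Theorem 2

Let $Q=\max_{t\le T}Q_t$ and $N=\sum_{t=1}^T1/\sigma_{t-1}$, so that $1/\sigma\le N\le T/\sigma$. Let $Z=(\sum_{t=1}^T\|\lambda_t\|^2)^{1/2}$. We have $\|\lambda_t\|^2=2Q_{t-1}/\sigma_{t-1}$ and $\|h_t\|_\infty\le\mathcal O(1)+G\|\lambda_t\|$. Therefore
$$Z\le\sqrt{2QN},\qquad B_T\le\mathcal O(\sqrt T+N)+\kappa GZ.\tag{8}$$
The summands of $P_t$ are bounded, and $B_t\le B_T$. So Lemma 1 and (8) give
$$Q\le B_T+\mathcal O(T)=\mathcal O\big(T+\sqrt{QT}\big),$$
which forces $Q=\mathcal O(T)$. Substituting back,
$$\hat{\mathcal V}_T=\mathcal O\big(\sqrt{T\sigma_T}\big),\qquad P_T\le B_T=\mathcal O\big(\sqrt{TN}\big).$$
By (1),
$$\sigma t^\beta\le\sigma_t\le\sigma\max\{G\sqrt t,\ t^\beta\}\qquad(t\ge1).\tag{9}$$
The upper bound gives the violation rate. The lower bound gives $N=\mathcal O(T^{1-\beta})$, so $P_T/T\le\mathcal O(T^{-\beta/2})$. Under (i), $N=\mathcal O(\sqrt T)$, so $P_T/T\le\mathcal O(T^{-1/4})$. Lemma 1 and the sampling estimates of Appendix B now give every claim except (ii).

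*The improvement (ii).* The first inequality of (6) has slack
$$Q_t\,\frac{\sigma_t-\sigma_{t-1}}{\sigma_{t-1}}\ \ge\ \frac12(\sigma_t-\sigma_{t-1})\|\lambda_{t+1}\|^2.$$
If $\beta>1/2$, then (9) gives $\sigma_t=\sigma t^\beta$ after a constant number of slots. From then on, $\sigma_t-\sigma_{t-1}\ge\sigma\beta T^{\beta-1}$ for $t\le T$. The earlier prices are bounded, because $\|\lambda_{t+1}\|\le Gt/\sigma$. Keeping the slack when summing (6) and (7), and then using (8), we get
$$P_T\le\mathcal O(\sqrt T)+\kappa GZ-\tfrac12\sigma\beta T^{\beta-1}Z^2\le\mathcal O(\sqrt T)+\frac{\kappa^2G^2}{2\sigma\beta}T^{1-\beta}=\mathcal O(\sqrt T).\qquad∎$$

*Remark.* Suppose that $\sigma_t$ is computed from $W_\tau x_\tau$. It is still nondecreasing and satisfies (9), so Lemma 1 and the bounds on $P_T$ and $\hat{\mathcal V}_T$ hold on every sample path. In Appendix B, only the step that treats $\bar v_T$ as deterministic changes. There, the Lipschitz bound on $F$ gives $\mathbb E|\mathcal R_T-\hat{\mathcal R}_T|=\mathcal O(T^{-1/2})$ for linear utilities. Theorem 2 thus holds in expectation for this version too, with its hypothesis placed on $\mathbb E[\Sigma_T]$.

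### D. Proof of Proposition 1

*The environment.* Since $\alpha=0$, we have $w_t=\mathbf 1$ and $\Sigma_T=0$. We choose below numbers $\epsilon_t\in[-1,1]$ and $p_t\in\{0,1\}$, with $\epsilon_1=p_1=0$. Let $\lambda_t$ be the prices that (1) produces when $c_t=\epsilon_t$ for all $t$. With $d=(3,3,-3)$ and $U=1+3/\sigma$, define
$$W_tx=\sum_j(1+\epsilon_td_j)x_{1j}-\sum_jx_{2j},$$
$$u_{t,1}(x)=\sum_j(U+\lambda_t\epsilon_td_j)x_{1j},\qquad u_{t,2}(x)=\sum_jx_{2j}+p_tx_{21}.$$

By induction, these $\lambda_t$ are the prices of the algorithm. Indeed, $c_1=0$, and as long as the prices agree, the two blocks of $h_t$ are
$$(U-\lambda_t)\mathbf 1\qquad\text{and}\qquad(1+\lambda_t)\mathbf 1+(p_t,0,0).$$
The first vBS is then uniform in the next slot, which gives $c_{t+1}=\epsilon_{t+1}$. Note also that $\|h_t\|_\infty\ge\lambda_t$.

The point $y=\big((\tfrac12,0,\tfrac12),(1,0,0)\big)$ satisfies $W_ty=0$ for all $t$. Comparing with $y$, and using linearity,
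$$T\,\mathbb E[\mathcal R_T]\ge\sum_{t\le T}p_t(1-\hat x_{t,21})-\sum_{t\le T}\lambda_t\epsilon_t.\tag{10}$$

*The schedule.* Divide the slots after the first into epochs. Choose their endpoints large enough for the estimates below, and so that an epoch ending at $T$ is preceded by at most $\log T$ slots. With $n=\lfloor T/3\rfloor$, this epoch has three phases.

1. For $2\lceil T^{2b}\rceil$ slots, $\epsilon_t$ alternates $-1,+1$. Let $s=(\sum_\tau\epsilon_\tau^2)^{1/2}$, where the sum runs over all slots so far. Then $T^b\le s=\mathcal O(T^b)$.
2. Next, $\epsilon_t=\epsilon$ for $n$ slots and then $\epsilon_t=-\epsilon$ for $n$ slots, where $\epsilon=\sqrt{s/n}$.
3. In the remaining slots, $\epsilon_t=0$.

Set $p_t=1$ in the last $k=\lfloor\eta n/(4\sigma\sqrt s)\rfloor$ slots of the epoch, and $p_t=0$ in its other slots. Since $k=\Theta(T^{1-b/2})=o(T)$, these $k$ slots lie in phase 3.

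*The estimates.* Outside phase 2 we have $\epsilon_{1:t-1}\le0$, so $\lambda_t=0$. In phase 2, the bounds $s\ge T^\beta$ and $s^2+2n\epsilon^2\le(s+1)^2$ give
$$\sigma s\le\sigma_{t-1}\le\sigma(s+1).$$
The numerator of $\lambda_t$ runs through $0,\epsilon,\dots,(n-1)\epsilon$ and then through $n\epsilon,\dots,\epsilon$. Hence $|\lambda_t\epsilon_t|\le n\epsilon^2/(\sigma s)=1/\sigma$. All utilities therefore lie in $[1,\,2+6/\sigma]$, and the assumptions of Sec. II hold. Summing over phase 2, for $s\ge7$,
$$\sum\lambda_t\epsilon_t\le\frac{n^2\epsilon^2}{2\sigma}\Big(\frac1s-\frac1{s+1}\Big)\le\frac{n}{2\sigma s},\qquad \sum\lambda_t^2\ge\frac{n^3\epsilon^2}{3\sigma^2(s+1)^2}\ge\frac{n^2}{4\sigma^2s}.$$
In phase 3, the second estimate gives $\eta A_{t-1}\ge2k\ge k+\log T\ge p_{1:t-1}$. By (2), $\hat x_{t,21}\le e/(e+2)<2/3$ there. Now (10) yields
$$T\,\mathbb E[\mathcal R_T]\ge\frac k3-\frac{n}{2\sigma s}-\frac{\log T}{\sigma}=\Omega(T^{1-b/2}),$$
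because $n/s=\mathcal O(T^{1-b})$.

Finally, $|W_tx|=3|\epsilon_t|$ at every binary $x\in\mathcal X$. If $\sigma_t$ is computed from the sampled assignments, the same construction works with $3\sigma$ in place of $\sigma$. ∎

## References

[1] F. Aslan, J. A. Ayala-Romero, A. Garcia-Saavedra, X. Costa-Perez, and G. Iosifidis, "FairRIC: Real-time fair allocation in O-RAN with shared computing," in *Proc. of IEEE INFOCOM*, 2025.

[2] F. Aslan, G. Iosifidis, J. A. Ayala-Romero, A. Garcia-Saavedra, and X. Costa-Perez, "Fair resource allocation in virtualized O-RAN platforms," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 8, no. 1, 2024.

[3] T. Si Salem, G. Iosifidis, and G. Neglia, "Enabling long-term fairness in dynamic resource allocation," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

[4] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *Journal of Machine Learning Research*, vol. 18, 2017.

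[5] D. Anderson, G. Iosifidis, and D. J. Leith, "Lazy Lagrangians for optimistic learning with budget constraints," *IEEE/ACM Transactions on Networking*, vol. 31, no. 5, 2023. See also arXiv:2201.02890.

[6] A. Lesage-Landry, J. A. Taylor, and D. S. Callaway, "Online convex optimization with binary constraints," *IEEE Transactions on Automatic Control*, vol. 66, no. 12, 2021.

[7] S. Agrawal and N. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. of ACM EC*, 2014.

[8] J. Abernethy and J.-K. Wang, "On Frank-Wolfe and equilibrium computation," in *Proc. of NeurIPS*, 2017.

[9] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[10] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. of NeurIPS*, 2024.

[11] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, 2012.

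[12] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[13] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research*, vol. 15, 2014.

[14] F. Orabona and D. Pál, "Scale-free online learning," *Theoretical Computer Science*, vol. 716, 2018.
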